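# How Fast Can EA+RL Be on Jump with Bridges? Tight Bounds for the All-Zero Start and a Threshold for the Random Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—The EA+RL method uses Q-learning to decide which objective random local search optimizes next. Antipov and Buzdalova proved that, with restarts and two auxiliary "bridge" objectives, it solves JUMP with plateau width $l$ in expected time $O(n^2\log n/l)$. We determine how far this can be improved by the choice of learning rate, discount factor in $[0,1)$, $\varepsilon$-greedy exploration and restart strategy. For their all-zero start and $l\le n/4$, the best expected runtime is $\Theta(n^2\log(n/l)/l+n\log n)$ without exploration, $\Theta(n^2/(l\min\{l,\log(n/l)\})+n\log n)$ with a static exploration rate, and $\Theta(n^2/l^2+n\log n)$ with a variable one. No rule for selecting among these objectives beats the last bound.**

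**From a uniformly random start, the best expected runtime for constant $l$ is $\Theta(n^{l+2})$. For $l=\lfloor\lambda n\rfloor$ with constant $\lambda\in(0,1/2)$, there is a threshold. If $\lambda<2/5$, every configuration needs exponential expected time. If $\lambda>2/5$, every static exploration rate still does, but a two-stage schedule with a small learning rate needs only $O(n^3\log n)$ iterations.**

## I. INTRODUCTION

An auxiliary objective can guide a search heuristic through a region where the target objective gives no signal. Since it is rarely known which objective helps where, the EA+RL method [5] leaves the choice to a reinforcement learning agent. The agent is rewarded with the change of the target value.

### A. Previous Work on EA+RL and JUMP

Antipov and Buzdalova [1] studied EA+RL on a JUMP function with two plateaus, each covered by its own auxiliary objective. Their greedy agent starts from the all-zero string and often gets trapped. With restarts, its expected runtime is $O(n^2\log n/l)$. They observed that successful runs depend on an accident: the objective needed on the last plateau is rewarded on leaving the first one. They gave no lower bound for the algorithm with restarts, and listed restart strategies and relearning as open directions.

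Bendahi, Fradin and Lerasle [2] obtained $\Theta(n^2/l^2+n\log n)$ for their algorithm LRSAO. They changed the reward, which uses auxiliary values and a penalty. They also extended both auxiliary objectives by one level, so that these overlap with the slope of JUMP. Their lower bound concerns only their own algorithm. For the objectives of [1], we know of no improved upper bound and no general lower bound beyond the standard $\Omega(n\log n)$.

The usual remedy for a trapped agent is random exploration. It was analysed in [4] for ONEMAX with an obstructive objective, where it is harmful. It was tested as a means of relearning in [12].

### B. Research Questions

We ask two questions about the setting of [1]. (i) How much can the runtime be reduced by the best learning parameters, exploration and restarts? (ii) Can the agent learn the right objective without the accident on the first plateau?

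The second question is decisive under the usual random initialization, which almost always starts beyond that plateau.

### C. Our Results

Table I gives the answers. The lower bounds hold even if restarts and variable exploration rates are chosen with full knowledge of the history.

TABLE I. Best expected runtime over all learning parameters and restart strategies

| Start | Plateau width | Exploration | Runtime |
|---|---|---|---|
| all zeros | $l\le n/4$ | none | $\Theta\big(\frac{n^2\log(n/l)}{l}+n\log n\big)$ |
| all zeros | $l\le n/4$ | static | $\Theta\big(\frac{n^2}{l\min\{l,\log(n/l)\}}+n\log n\big)$ |
| all zeros | $l\le n/4$ | variable | $\Theta\big(\frac{n^2}{l^2}+n\log n\big)$ |
| random | constant $l$ | static or variable | $\Theta(n^{l+2})$ |
| random | $\lfloor\lambda n\rfloor$, $0<\lambda<\frac12$ | none or static | $e^{\Omega(n)}$ |
| random | $\lfloor\lambda n\rfloor$, $0<\lambda<\frac25$ | variable | $e^{\Omega(n)}$ |
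| random | $\lfloor\lambda n\rfloor$, $\frac25<\lambda<\frac12$ | variable | $O(n^3\log n)$ |

So for $l\le n^{1-\Omega(1)}$, no restart strategy improves the order of the bound in [1]. For $l=\sqrt n$, a static exploration rate gains a factor of $\Theta(\log^2 n)$ and no more. A variable rate reaches the runtime of LRSAO with the original reward and objectives, and this is optimal among all selection rules for them. The upper bounds in the first four rows use discount factor zero.

From a random start and for constant $l$, even the best configuration is slow. It needs a factor of order $n$ longer than the $\Theta(n^{l+1})$ iterations in which the $(1+1)$ EA jumps from the local optimum without any auxiliary objective [7].

Section II defines the setting. Sections III and IV prove the lower and upper bounds for the all-zero start. Section V treats the random start, and Section VI lists what remains open.

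## II. PROBLEM STATEMENT

### A. Algorithm Description

Algorithm 1 is the algorithm of [1] with $\varepsilon$-greedy exploration and an arbitrary restart strategy. We write $J,L,R$ for JUMP, LEFTBRIDGE and RIGHTBRIDGE, and $V(s)=\max_aQ(s,a)$. The learning rate $\alpha\in(0,1]$ and the discount factor $\gamma\in[0,1)$ may depend on $n$ and $l$. Unlike [1], we allow $\gamma=0$. Arithmetic is exact.

**Algorithm 1** One run of EA+RL with exploration

1. Initialize $x$ as the all-zero string or uniformly at random. Set all $Q(s,a)\leftarrow0$.
2. Repeat until the optimum is found or the run is restarted:
   - Set $s\leftarrow J(x)$.
   - With probability $\varepsilon_t$, select $a\in\{J,L,R\}$ uniformly (an *exploratory* iteration). Otherwise select $a$ uniformly among the maximizers of $Q(s,\cdot)$ (a *greedy* iteration).
   - Obtain $y$ by flipping a uniformly random bit of $x$. If $a(y)\ge a(x)$, set $x\leftarrow y$.
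   - Set $s'\leftarrow J(x)$ and $Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha(s'-s+\gamma V(s'))$.

Before iteration $t$, a *controller* that sees the whole history either chooses $\varepsilon_t\in[0,1]$ or restarts. A restart repeats line 1 and counts as one iteration. Exploration is *static* if all $\varepsilon_t$ equal one number $\varepsilon=\varepsilon(n,l)$, possibly zero. In that case we write
$$\eta=2\varepsilon/3,\qquad \mu=\eta n .$$

The runtime $T$ is the total number of iterations until the optimum is found. Throughout, $n$ is sufficiently large, and $H_n$ is the $n$-th harmonic number.

We use additive drift [9] in both directions. If a non-negative potential loses at least 1 per iteration in expectation before a stopping time, its initial value is an upper bound on the expectation of that time. If a bounded potential loses at most 1 and vanishes at the stopping time, its initial value is a lower bound.

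### B. Definition of Objectives

Let $|x|$ be the number of ones in $x\in\{0,1\}^n$, and let $1\le l\le(n-3)/2$. Each objective equals $|x|$ on the following set and is zero elsewhere:
$$J:\ l<|x|<n-l\ \text{ or }\ |x|=n;\qquad L:\ |x|\le l;\qquad R:\ |x|\ge n-l .$$

The *level* of $x$ is $d=n-|x|$. The levels $1,\dots,l$ form the *right plateau*, the levels $l+1,\dots,n-l-1$ the *slope*, and the levels $n-l,\dots,n$ the *left plateau*. Both plateaus have state 0. Level $l+1$ is the *peak*, and its state is $s^*=n-l-1$.

Mutation proposes a *forward* move $d\to d-1$ with probability $d/n$, and a *backward* move $d\to d+1$ otherwise. The definitions give two rules.

- Every objective accepts every forward move, except that $J$ rejects the move from the peak and $L$ rejects the move from level $n-l$.
- Exactly one objective rejects a backward move. It is $R$ on the right plateau, $J$ on the slope, and $L$ on the left plateau.

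An *attempt* is an iteration at the peak that selects $L$ or $R$. It enters the right plateau with probability $(l+1)/n$. Otherwise it *fails* and moves to level $l+2$.

## III. LOWER BOUNDS FOR THE ALL-ZERO START

### A. Arbitrary Selection of Objectives

In the first theorem, the agent may be replaced by any rule that sees the history but not the bit about to be flipped. Its second bound is a birth-and-death computation of the kind used for move acceptance hyper-heuristics in [6], [10].

**Theorem 1** (Any selection rule)**.** *For the all-zero start, every selection rule and every restart strategy,*
$$E[T]\ge nH_n+\frac{n(n-l-1)}{(l+1)(l+2)}.$$
*If every selection gives each objective probability at least $\varepsilon/3>0$, then also $E[T]\ge((1+\eta)^n-1)/\eta$, where $\eta=2\varepsilon/3$.*

*Proof:* Take $\eta=0$ for the first claim. Let $b_{l+1}=1$ and $b_d=\eta$ for all other $d$. Define
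$$u_n=1,\qquad u_d=\frac nd+b_d\,\frac{n-d}{d}\,u_{d+1},$$
and give level $d$ the potential $u_1+\dots+u_d$.

Away from the peak, a forward move has probability at most $d/n$ and a backward move has probability at least $\eta(n-d)/n$. The expected loss of potential is therefore at most 1. At the peak it is 1 for an attempt and 0 otherwise. A restart does not decrease the potential. Hence $E[T]\ge\sum_du_d$.

For $\eta=0$ this sum is the first bound. For $\eta>0$, unrolling the recurrence gives
$$u_1\ge\sum_{j=1}^n\frac nj\prod_{i=1}^{j-1}\frac{\eta(n-i)}{i}=\sum_{j=1}^n\binom nj\eta^{j-1}=\frac{(1+\eta)^n-1}{\eta}.\qquad∎$$

### B. Q-Learning: Two Free Attempts per Run

Theorem 1 penalizes large exploration rates. Small rates are penalized by the trap at the peak found in [1], which exists for all learning parameters.

**Lemma 1** (Trap)**.** *Until the optimum is found, $Q(s,a)\le s^*-s$, $Q(s,J)\ge0$ and $Q(0,a)\ge0$ for all $s\le s^*$ and all $a$. In particular, $V(s^*)=0$. Every run contains at most two greedy attempts.*

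*Proof:* We use induction over the iterations. Rewards of $J$ and rewards in state 0 are non-negative, and $V(s')\ge Q(s',J)\ge0$. This preserves the lower bounds. The upper bound is preserved because
$$s'-s+\gamma V(s')\le s^*-s-(1-\gamma)(s^*-s').$$

An attempt with objective $a$ has $s=s^*$ and $s'<s^*$, so it leaves $Q(s^*,a)<0=Q(s^*,J)$. After that, $a$ is never a greedy choice at the peak in this run. ∎

Let $D=H_n-H_{l+1}$ and $\Lambda=\ln(n/l)$. For $l\le n/4$ we have $D\ge1$ and $D=\Theta(\Lambda)$.

**Theorem 2** (Static exploration)**.** *Let $l\le n/4$. For the all-zero start, all $\alpha,\gamma$, every static $\varepsilon$ and every restart strategy,*
$$E[T]\ge\frac{n^2}{(l+1)(\Lambda+3)}.$$
*If $\varepsilon=0$, then $E[T]\ge n^2D/(2(l+1))$.*

*Proof:* Assume $E[T]<\infty$. At least one attempt must enter the right plateau, so the expected number of attempts is at least $n/(l+1)$.

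Let $G$ be the number of runs that reach the peak. In each run, pay $n/d$ for the first forward move from each level $d>l+1$. The expected payment per iteration is at most 1, and a run that reaches the peak collects $nD$. Thus $E[G]\le E[T]/(nD)$.

By Lemma 1 there are at most $2G$ greedy attempts. The expected number of exploratory attempts is at most $\eta E[T]$. Together these give
$$E[T]\ge\frac{n^2}{(l+1)(\mu+2/D)}.$$
This proves the claim for $\varepsilon=0$, and the general claim for $\mu\le\Lambda+1$.

Now let $\mu>\Lambda+1$. The second bound of Theorem 1 increases with $\eta$, and $(1+(\Lambda+1)/n)^n=(e-o(1))\,n/l$. Hence $E[T]\ge n^2/(l(\Lambda+1))$. ∎

## IV. MATCHING UPPER BOUNDS

**Theorem 3** (Best runtime from the all-zero start)**.** *Let $l\le n/4$. The infimum of $E[T]$ over $\alpha\in(0,1]$, $\gamma\in[0,1)$, restart strategies and exploration rates of the given type is:*

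*(a) $\Theta(n^2\Lambda/l+n\log n)$ without exploration;*

*(b) $\Theta(n^2/(l\min\{l,\Lambda\})+n\log n)$ for static rates, and more precisely $(1+o(1))\,n^2/(l\Lambda)$ if $l=\omega(\log n)$ and $l=o(n/\log^2n)$;*

*(c) $\Theta(n^2/l^2+n\log n)$ for variable rates.*

*All upper bounds hold with $\alpha=3/4$ and $\gamma=0$. In (c), the rates and restart times need not depend on $n$, $l$ or the history.*

In this section we fix $l\le n/4$, $\alpha=3/4$, $\gamma=0$ and a static rate with $0\le\mu\le l/12$. Then $\varepsilon\le1/32$.

A *mistake* is a move from a plateau to the slope made with $J$ or $L$. We follow one run until its first mistake or the optimum. As in [1], we split it into three phases of lengths $T_1,T_2,T_3$. They end on first reaching the slope, the right plateau and the optimum, respectively, or at a mistake. Each lemma below is conditional on its phase being started without a mistake.

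### A. The First Phase: Rewarding RIGHTBRIDGE

**Lemma 2** (First phase)**.** *We have $E[T_1]\le3(l+1)$, and the phase ends in a mistake with probability $1/2$. Otherwise, $R$ is the unique greedy choice in state 0 from then until the first mistake.*

*Proof:* All $Q(0,a)$ are zero during this phase, so the selection is uniform. Since $d\ge3n/4$, forward moves have probability at least $1/2$ and backward moves at most $1/6$. Additive drift gives the time bound.

The last move is made with $J$ or $R$, each with probability $1/2$. In the second case $Q(0,R)$ becomes positive, and it stays positive because $\alpha<1$. Since $\gamma=0$, both $Q(0,J)$ and $Q(0,L)$ stay zero until a mistake. ∎

### B. The Second Phase: Leaving the Peak

**Lemma 3** (Second phase)**.** *The peak or a mistake is reached within $6nD$ expected iterations. If $\mu>0$, then*
$$E[T_2]\le6nD+\frac{n^2}{l+1}\Big(\frac1\mu+\frac2{l+2}\Big),$$
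*and the phase ends in a mistake with probability at most $3\varepsilon/2$.*

*Proof:* For $l+2\le j\le n-l-1$ and $a\in\{L,R\}$, call the pair $(j,a)$ *open* if $Q(n-j,a)\ge0$. By Lemma 1, a greedy iteration at level $j$ can select $a$ only if $(j,a)$ is open. On the slope all $Q$-values are at most 1. A backward move therefore gives the selected objective a value of at most $1/4-3/4<0$, and closes its pair.

Put $w_j=2n/j$ for $j\ge l+2$ and $w_{l+1}=\frac{n}{l+1}(1/\eta+w_{l+2})$. At level $d$, define
$$\Psi=\sum_{j=l+1}^dw_j+\sum_{(j,a)\text{ open}}w_{j+1}.$$
We show that its expected loss is at least 1 in every iteration of the phase.

- *On the slope, away from the peak.* A forward move removes $w_d$ from the first sum. A greedy backward move leaves $\Psi$ unchanged. An exploratory selection of $L$ or $R$ adds at most $w_{d+1}$, either by moving backward or by opening a pair. The expected loss is at least $(d/n)w_d-\eta w_{d+1}=2-2\mu/(d+1)\ge1$.
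- *At the peak.* An attempt has probability at least $\eta$ and expected loss at least $\frac{l+1}{n}w_{l+1}-w_{l+2}=1/\eta$. Selecting $J$ changes nothing.
- *On the left plateau.* By Lemma 2, $L$ has probability $\varepsilon/3$. A backward move has probability at most $1/4$ and adds at most $8/3$. The expected loss is at least $2(1-\varepsilon/3)-2/3\ge1$.

Initially $\Psi\le w_{l+1}+6nD$, which proves the bound on $E[T_2]$. Dropping $w_{l+1}$ and stopping at the peak proves the first claim, also for $\mu=0$.

A mistake in this phase requires a return to the left plateau. Let $F_d$ count the backward moves from level $d$ during the phase. Let $X_d$ count the exploratory selections of $L$ or $R$ there, and put $x_d=E[X_d]$. Counting open pairs gives $F_d\le2+X_d$ for $l+2\le d\le n-l-1$.

There are at most $1+F_{d-1}$ forward moves from such a level $d$. Their expected number is $d/n$ times the expected time spent there. So for $l+3\le d\le n-l-1$,
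$$x_d\le\eta\,\frac nd\,(3+x_{d-1})\le\frac{3+x_{d-1}}{12}.$$
Also $x_{l+2}\le\eta E[T_2]=O(n\log n)$. The recurrence has at least $n/2-3$ steps, so $x_{n-l-1}\le3/11+o(1)\le1$.

The expected number of returns to the left plateau is thus at most 3. Each one ends with $J$ with probability $(\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon/2$. ∎

### C. The Third Phase: Crossing the Plateau Despite Exploration

**Lemma 4** (Third phase)**.** *We have $E[T_3]\le nH_l+ne^\mu$, and the phase ends in a mistake with probability at most $4\mu/l$.*

*Proof:* By Lemma 2, the level is a Markov chain with forward probability $d/n$ and backward probability $\eta(n-d)/n$. The ratio of backward to forward probability is at most $\mu/d$. By the gambler's ruin formula, the chain started at $l$ reaches $l+1$ before 0 with probability at most
$$\sum_{k=1}^l\frac{\mu^k}{l(l-1)\cdots(l-k+1)}\le\sum_{k\ge1}\Big(\frac{e\mu}{l}\Big)^k\le\frac{4\mu}{l}.$$
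Here we used $l(l-1)\cdots(l-k+1)\ge(l!)^{k/l}\ge(l/e)^k$ and $\mu\le l/12$.

Extend the chain to all levels by the same formulas, and let $u_d$ be its expected time from $d$ to $d-1$. Then $u_d\le n/d+(\mu/d)u_{d+1}$. Since $\sum_{d\ge1}1/(d(d+1)\cdots(d+k))=1/(k\cdot k!)$ for $k\ge1$,
$$E[T_3]\le\sum_{d=1}^l\sum_{k\ge0}\frac{n\mu^k}{d(d+1)\cdots(d+k)}\le nH_l+ne^\mu.\qquad∎$$

### D. Expected Runtime with Restarts

*Proof of Theorem 3:* All lower bounds follow from Theorems 1 and 2. For $0<\mu\le l/12$, Lemmas 2–4 show that a run finds the optimum without a mistake with probability at least
$$\tfrac12\cdot\tfrac{61}{64}\cdot\tfrac23>0.3. \tag{1}$$

(a) Restart after every mistake and every failed attempt. Without exploration there are no mistakes after the first phase. On arrival at the peak all its $Q$-values are zero, so an attempt follows within $3/2$ expected iterations.

A run thus costs $O(nD)$ expected iterations before the third phase, and reaches that phase with probability $(l+1)/(2n)$. The third phase then succeeds in expected time $nH_l$. The total is $O(n^2D/l+n\log n)$.

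(b) Take $\mu=\min\{l,\Lambda\}/12$. Then $ne^\mu\le n(n/l)^{1/12}=O(n^2/(l\Lambda))$. The three phases together have expected length at most some $M=O(n^2/(l\mu)+n\log n)$. Restart every $\lceil8M\rceil$ iterations. By (1) and Markov's inequality, each run succeeds with probability at least $1/8$.

For the precise bound, take $\mu=\Lambda-2\ln\Lambda$ and restart after every mistake. In the stated range of $l$ we have $\Lambda\to\infty$ and $\mu=o(l)$. Lemmas 3 and 4 then bound the expected length of the last two phases by $(1+o(1))n^2/(l\Lambda)$, and their probability of a mistake by $o(1)$.

These phases are started with probability $1/2$, and the first phase has negligible length. A run therefore has expected length at most $(1/2+o(1))n^2/(l\Lambda)$ and succeeds with probability $1/2-o(1)$. Dividing gives the claim.

(c) We use runs of growing length, a standard device when the right cutoff is unknown [11]. Run $k$ has $2M$ iterations, where $M=\lceil1.1^k\rceil$. It uses $\varepsilon=M^{-1/2}$ in its first half and $\varepsilon=0$ in its second half.

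Suppose that $M\ge C(n^2/l^2+n\ln n)$ for a large constant $C$. Then $\mu=2n/(3\sqrt M)\le l/12$. If this rate were kept forever, the first two phases would have expected length
$$O\big(n\log n+n^2/l^2+(n/l)\sqrt M\big)\le M/20.$$
So by (1), with probability at least $1/4$, the first half ends at the optimum or in the third phase without a mistake. In the latter case the second half selects only $R$, which needs at most $nH_l\le M/2$ expected iterations.

Every such run succeeds with probability at least $1/8$. Since $1.1\cdot7/8<1$, the total expected time is $O(n^2/l^2+n\log n)$. ∎

## V. RUNTIME ANALYSIS FOR THE RANDOM START

From now on, every run starts from a fresh uniformly random string.

**Theorem 4** (Narrow plateaus)**.** *Let $l=o(n)$. For the random start, all $\alpha,\gamma$ and every controller,*
$$E[T]=\Omega\Big(\frac{n^{l+2}}{12^l\,(l+2)!}\Big).$$
*With $\alpha=3/4$ and $\gamma=0$, a static rate and periodic restarts achieve $O(n^{l+2}/l!)$.*

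**Theorem 5** (Threshold)**.** *Consider the random start and $l=\lfloor\lambda n\rfloor$ for a constant $\lambda\in(0,1/2)$.*

*(a) If $\lambda<2/5$, then $E[T]=e^{\Omega(n)}$ for all $\alpha,\gamma$ and every controller.*

*(b) For every such $\lambda$, $E[T]=e^{\Omega(n)}$ for all $\alpha,\gamma$, every static rate and every restart strategy.*

*(c) If $\lambda>2/5$, then $\alpha=n^{-3}$, $\gamma=9/10$ and a periodic schedule of rates and restarts give $E[T]=O(n^3\log n)$.*

The number $2/5$ appears because, under uniform selection, forward and backward moves balance at $d=2n/5$. If this level lies inside the right plateau, the agent can stay there while its $Q$-values fluctuate, until $R$ happens to be far ahead. We show that below the threshold no way of exploring achieves this.

### A. The Lead of RIGHTBRIDGE

We need a variant of Hajek's negative drift bound [8]. The history before an iteration includes the controller's decision.

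**Lemma 5** (Negative drift)**.** *Let $0<\delta\le c$, $Y_0\le y_0$, and always $Y_{t+1}\le\max\{Y_t,y_0\}+c$. Suppose that, given any history with $Y_t>y_0$, either $Y_{t+1}\le Y_t$ surely, or $Y_{t+1}-Y_t\le Z$ for some $Z$ with $|Z|\le c$ and $E[Z]\le-\delta$. Then*
$$\Pr\big[\max_{u\le t}Y_u\ge y_0+g\big]\le3(t+1)e^{-\delta g/c^2}.$$

*Proof:* For $\nu=\delta/c^2$ we have $E[e^{\nu Z}]\le1-\nu\delta+\nu^2c^2=1$. So $e^{\nu(Y_t-y_0)}$ gains at most $e^{\nu c}\le3$ per step in expectation. Stop when $y_0+g$ is reached and apply Markov's inequality. ∎

Let $l\le\lambda n$ for a constant $\lambda<1/2$, and put $\xi=(1/2-\lambda)/2$. A *bad event* occurs if a run starts with $|d-n/2|>\xi n$, or if the left plateau is visited.

Each start is bad with probability $e^{-\Omega(n)}$ by Hoeffding's inequality. On slope levels above $y_0=(1/2+\xi)n$, every forward move is accepted. So Lemma 5 applies to $Y=d$ with $c=1$, $\delta=2\xi$ and $g=\xi n$, and
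$$\Pr[\text{a bad event within }t\text{ iterations}]\le(t+1)e^{-\Omega(n)}. \tag{2}$$
In the lower bound proofs, we freeze all potentials and counters at the optimum or just before the first bad event.

Let $A=\max\{Q(0,J),Q(0,L)\}$, $B=Q(0,R)$ and $\rho=1-\alpha(1-\gamma)$. The *lead* is
$$K=\min\{k\in\mathbb N_0:\rho^kB\le A\},$$
with $0^0=1$. It counts the greedy iterations on the right plateau for which $R$ would remain the only choice. It is zero at the start of a run and does not change in iterations that begin on the slope. In the iteration that finds the optimum, we define $K$ as if the state had remained 0.

**Lemma 6** (Lead)**.** *Consider an iteration on the right plateau, and fix $a^*\in\{J,L\}$ with $Q(0,a^*)=A$.*

*(i) If $K\ge1$, then $R$ is the unique greedy choice, and selecting it decreases $K$ by 1.*

*(ii) If $K=0$, then $R$ has probability at most $1/2$, and selecting it leaves $K=0$.*

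*(iii) Selecting $J$ or $L$ increases $K$ by at most 1. An increase requires that $a^*$ is selected and that the individual does not move to the peak.*

*Proof:* Selecting $R$ keeps the state at 0 and replaces $B$ by $(1-\alpha)B+\alpha\gamma\max\{A,B\}$. This equals $\rho B$ if $B>A$, and is at most $A$ otherwise. If $B\le A$, then $R$ is at best tied with $a^*$. This proves (i) and (ii).

Selecting $J$ or $L$ leaves $B$ unchanged, and only selecting $a^*$ can decrease $A$. If the state remains 0, the new value of $A$ is at least $(1-\alpha)A+\alpha\gamma A=\rho A$. If the individual moves to the peak, it is at least $(1-\alpha)A+\alpha s^*\ge A$ by Lemma 1. ∎

### B. Narrow Plateaus

*Proof of Theorem 4:* Let $\varphi(d)=\prod_{j=d+1}^l\frac{n}{12j}$, which is 1 for $d\ge l$, and let $\Phi=2^K\varphi(d)\ge1$. A run starts with $\Phi=1$. Restarts and iterations on the slope do not increase $\Phi$.

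Consider a level $1\le d\le l$. A forward move has probability $d/n$ and multiplies $\Phi$ by at most $2n/(12d)$. It contributes at most $\Phi/6$ to the expected new value. Given a backward proposal, Lemma 6 bounds the expected factor as follows.

- *Case $d<l$.* For $J$ and $L$ the factor is at most $24l/n\le1/2$. For $R$ it is $1/2$ if $K\ge1$. If $K=0$, it is 1, but then $R$ has probability at most $1/2$. The expected factor is at most $3/4$.
- *Case $d=l$, $K\ge1$.* The factor is at most 1 for $J$ and $L$. It is $1/2$ for $R$, which has probability at least $1/3$. The expected factor is at most $5/6$.
- *Case $d=l$, $K=0$.* The factor is 1.

So $\Phi$ can increase in expectation only in the last case, where $\Phi=1$, and then by at most $1/6$. In that case the individual moves to the peak with probability at least $\frac12(1-l/n)\ge\frac13$. Let $W$ be the number of entries into the right plateau within $t$ iterations. Every exit is preceded by its own entry, so
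$$E[\Phi_t]-1\le E[W]/2.$$

Every run starts at a level greater than $l+1$. Each failed attempt is therefore preceded by its own forward move from level $l+2$, so at most $t(l+2)/n$ attempts fail in expectation. Hence
$$E[W]\le\frac{l+1}{n-l-1}\cdot\frac{t(l+2)}{n}\le\frac{2t(l+1)(l+2)}{n^2}.$$

At the optimum, $\Phi-1\ge\varphi(0)/2=n^l/(2\cdot12^l\,l!)$. Markov's inequality and (2) give
$$\Pr[T\le t]\le\frac{2t\cdot12^l(l+2)!}{n^{l+2}}+(t+1)e^{-\Omega(n)}.$$
For $t=\lfloor n^{l+2}/(8\cdot12^l(l+2)!)\rfloor=e^{o(n)}$, this is at most $1/4+o(1)$. The lower bound follows.

For the upper bound, take $\mu=1/12$. The potential argument of Lemma 3 applies from any level of the slope if we stop on reaching either plateau. Together with (2), it shows that a run enters the right plateau within $Cn^2$ iterations with probability at least $1/2$, for a suitable constant $C$. The next $l$ moves are all forward with probability $l!/n^l$. It suffices to restart every $Cn^2+l$ iterations. ∎

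### C. Wide Plateaus: Exponential Lower Bounds

*Proof of Theorem 5(a) and (b):* Define
$$\kappa_j=\frac13+\frac{4(l-j)}{l},\qquad\psi(d)=\sum_{j=d+1}^l\kappa_j,\qquad Y=K+\psi(d),$$
where $\psi(d)=0$ for $d\ge l$. Let $m=\lfloor l/4\rfloor$ and $y_0=\psi(m)$. We have $1/3\le\kappa_j\le13/3$ for $1\le j\le l$, and $\kappa_j\ge10/3$ for $j\le m$.

A run starts with $Y=0$, and at the optimum $Y\ge y_0+3m$. Restarts and iterations on the slope do not increase $Y$. On the right plateau, let $Z$ be the change of $\psi$ plus the bound from Lemma 6 on the change of $K$. Then $|Z|\le6$.

Put $p=d/n\le\lambda$. If $Y>y_0$, one of four cases holds.

1. *$K=0$.* Then $d<m$ and $p\le1/8$. One of $J,L$ is selected with probability $q\ge1/2$, and
$$E[Z]\le p\kappa_d+q\big(1-(1-p)\kappa_{d+1}\big)\le\tfrac{13}{24}-\tfrac{23}{24}=-\tfrac5{12}.$$
2. *$K\ge1$ and the iteration is greedy.* With $v=d/l$,
$$E[Z]=-1+p\kappa_d\le-1+\tfrac v2\big(\tfrac{13}3-4v\big)\le-0.4.$$
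3. *$K\ge1$, the iteration is exploratory, and $d<l$.* The contributions of $R$ and $a^*$ to $K$ cancel, so
$$E[Z]\le p\kappa_d-\tfrac23(1-p)\kappa_{d+1}\le\kappa_d\,\frac{5\lambda-2}{3}+\frac4l.$$
4. *$K\ge1$, the iteration is exploratory, and $d=l$.* Now $K$ can increase only in a forward move, so
$$E[Z]\le-\frac13+\frac p3+p\kappa_l\le\frac{2\lambda-1}{3}.$$

If $\lambda<2/5$, all four bounds are below a negative constant. Lemma 5 with $g=3m$, together with (2), gives $\Pr[T\le t]\le(t+1)e^{-\Omega(n)}$. This proves (a).

For (b), first let $\varepsilon\le1/4$. The bounds in cases 3 and 4 are below $0.8$ for every $\lambda<1/2$. So for $K\ge1$ we have $E[Z]\le-\frac34\cdot0.4+\frac14\cdot0.8=-0.1$, and the same argument applies.

If $\varepsilon>1/4$, use $Y=-d$ and $y_0=-m$ instead. For $d<m$, the expected change of $Y$ is at most $p-\eta(1-p)\le\frac18-\frac7{48}=-\frac1{48}$. Lemma 5 with $g=m$ and (2) complete the proof. ∎

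### D. Above the Threshold: Gaining a Lead by Chance

Let $\alpha=n^{-3}$ and $\gamma=9/10$. Put $t_1=n^2$, $t_2=\lceil10n^3\ln n\rceil$ and $t_3=\lfloor n^3/20\rfloor$. Each run uses $\varepsilon=1$ for $t_1+t_2+t_3$ iterations, then $\varepsilon=0$ for $\lceil2nH_n\rceil$ iterations, and is then restarted.

While the state remains 0 in the first stage, the values $Q_a=Q(0,a)$ follow the rule
$$Q_a\leftarrow(1-\alpha)Q_a+\alpha\gamma V,\qquad V=\max_bQ_b, \tag{3}$$
with independent uniform choices of $a$.

**Lemma 7** (Spontaneous lead)**.** *There is a constant $c_0>0$ such that, from any non-negative values with $V>0$, performing $t_2+t_3$ steps of (3) gives $K\ge n^{3/2}$ with probability at least $c_0$.*

*Proof:* We first show that $t_2$ steps make the three values nearly equal. Fix $a\ne b$ and let $\Delta=Q_a-Q_b$. Selecting $a$ changes $\Delta$ by $-\alpha(Q_a-\gamma V)$, and selecting $b$ changes it by $\alpha(Q_b-\gamma V)$. Both brackets have absolute value at most $V$. Marking new values by primes, we get
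$$E[\Delta'^2]\le(1-2\alpha/3)\Delta^2+\tfrac23\alpha^2V^2.$$
Always $V'\ge\rho V$, and $\rho^{-2}=(1-\alpha/10)^{-2}\le1+\alpha/4$. Hence
$$E[(\Delta'/V')^2]\le(1-\alpha/3)(\Delta/V)^2+\alpha^2.$$

After $t_2$ steps, $E[(\Delta/V)^2]\le(1-\alpha/3)^{t_2}+3\alpha\le4\alpha$. Apply Markov's inequality to the sum over the three pairs. With probability at least $1/2$, all pairs satisfy $|\Delta|/V\le5\sqrt\alpha$. The spread $\sigma=\ln(V/\min_aQ_a)$ is then at most $6\sqrt\alpha$. We condition on this.

In the remaining $t_3$ steps, let $N_a(t)$ count the selections of $a$ among the first $t$. Put $\beta=\ln(1/\rho)=(1+o(1))\alpha/10$ and $h=24\sqrt\alpha/\beta$. Let $\mathcal E$ be the event that
$$|N_a(t)-N_b(t)|\le2h\ \text{ for all }a,b\text{ and }t\le t_3,\qquad N_J(t_3),\,N_L(t_3)\ge N_R(t_3)+h.$$

The pair $(N_J-N_R,\,N_L-N_R)$ is a centred random walk with a non-singular covariance matrix, and $h/\sqrt{t_3}$ tends to a positive constant. By Donsker's theorem [3], this walk, with time scaled by $t_3$ and space by $h$, converges in distribution to a non-degenerate planar Brownian motion. With positive probability, that motion stays at distance less than $1/4$ from the linear path from $(0,0)$ to $(3/2,3/2)$. Such paths satisfy $\mathcal E$, so $\Pr[\mathcal E]=\Omega(1)$.

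Selecting $a$ changes $\ln Q_a$ by $-\beta+\zeta$, where
$$0\le\zeta=\ln\Big(1+\frac{\alpha\gamma}{\rho}\Big(\frac V{Q_a}-1\Big)\Big)\le2\alpha\sigma\qquad\text{if }\sigma\le1.$$
We claim that on $\mathcal E$ the spread never exceeds $60\sqrt\alpha$. As long as this holds, the terms $\zeta$ sum to at most $2\alpha t_3\cdot60\sqrt\alpha\le6\sqrt\alpha$. The next spread is then at most $6\sqrt\alpha+2\beta h+6\sqrt\alpha=60\sqrt\alpha$, which proves the claim by induction.

At the end, for $a\in\{J,L\}$,
$$\ln(Q_R/Q_a)\ge-6\sqrt\alpha+\beta h-6\sqrt\alpha=12\sqrt\alpha.$$
Thus $K\ge12\sqrt\alpha/\beta\ge n^{3/2}$. ∎

*Proof of Theorem 5(c):* It suffices to show that a run succeeds with probability $\Omega(1)$.

While $\varepsilon=1$, the level is a Markov chain. Its backward probability is $b_d=\frac23(1-d/n)$. Its forward probability $f_d$ is $d/n$, except at the levels $l+1$ and $n-l$, where it is $2d/(3n)$. Fix $\lambda'\in(2/5,\lambda)$ and put $d_0=\lceil\lambda'n\rceil$. For $d\ge d_0$ we have
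$$b_d/f_d\le r:=\frac{2(1-\lambda')}{3\lambda'}<1,$$
apart from an extra factor of $3/2$ at the two exceptional levels.

The expected time from a level $d>d_0$ to $d-1$ is $\sum_{j\ge d}f_j^{-1}\prod_{i=d}^{j-1}(b_i/f_i)=O(1)$. So with probability $1-o(1)$, the run starts on the slope and reaches $d_0$ within $t_1$ iterations.

By the gambler's ruin formula, an excursion from $d_0$ reaches the peak with probability at most $r^{l-d_0}=e^{-\Omega(n)}$. So with probability $1-o(1)$, the individual stays on the right plateau from time $t_1$ to the end of the first stage, unless it finds the optimum.

The iteration after the first entry into the right plateau returns to the peak with probability $b_l\ge1/3$. This makes $V(0)$ positive, and it stays positive because $\alpha<1$. Hence $V(0)>0$ at time $t_1$ with probability at least $1/3-o(1)$.

From time $t_1$, run (3) with the same selections as the algorithm. The two processes agree while the individual stays on the plateau. By Lemma 7 and a union bound, with probability at least $c_0/3-o(1)$ the first stage finds the optimum or ends on the right plateau with $K\ge n^{3/2}$.

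In the latter case, Lemma 6(i) shows that the second stage selects only $R$. This needs at most $nH_l$ expected iterations, so the second stage succeeds with probability at least $1/2$. ∎

The constant hidden in Theorem 5(c) is very large. The construction locates the threshold and is not meant as a practical setting.

## VI. CONCLUSION AND FUTURE WORK

For the all-zero start and $l\le n/4$, we found the best runtime of EA+RL up to constant factors for greedy selection, static exploration and variable exploration. The bound of [1] is optimal for greedy agents when $l\le n^{1-\Omega(1)}$. Exploration pays for further attempts at the peak but slows down the last plateau. A schedule that separates these two uses is optimal among all selection rules.

For the random start, the early reward observed in [1] cannot be replaced by any tuning, exploration or restarts when $l/n$ is a constant below $2/5$. Above this value, fluctuations of the $Q$-values can take its place.

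We leave open the case $\lambda=2/5$ and the best polynomial above it. We also do not know whether Theorem 3(b) and (c) hold with a constant positive discount factor. Finally, all our bounds concern one-bit mutation, and the corresponding questions for standard bit mutation remain to be studied.

## REFERENCES

[1] Antipov, D., Buzdalova, A.: Runtime analysis of random local search on Jump function with reinforcement based selection of auxiliary objectives. In: IEEE Congress on Evolutionary Computation (2017)

[2] Bendahi, A., Fradin, A., Lerasle, M.: Unlearning works better than you think: Local reinforcement-based selection of auxiliary objectives. In: Genetic and Evolutionary Computation Conference (2025). arXiv:2504.14418

[3] Billingsley, P.: Convergence of Probability Measures, 2nd edn. Wiley (1999)

[4] Buzdalov, M., Buzdalova, A.: Analysis of Q-learning with random exploration for selection of auxiliary objectives in random local search. In: IEEE Congress on Evolutionary Computation (2015)

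[5] Buzdalova, A., Buzdalov, M.: Increasing efficiency of evolutionary algorithms by choosing between auxiliary fitness functions with reinforcement learning. In: International Conference on Machine Learning and Applications, vol. 1, pp. 150–155 (2012)

[6] Doerr, B., Dremaux, A., Lutzeyer, J., Stumpf, A.: How the move acceptance hyper-heuristic copes with local optima: Drastic differences between jumps and cliffs. In: Genetic and Evolutionary Computation Conference (2023). arXiv:2304.10414

[7] Droste, S., Jansen, T., Wegener, I.: On the analysis of the (1+1) evolutionary algorithm. Theoretical Computer Science 276, 51–81 (2002)

[8] Hajek, B.: Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability 14(3), 502–525 (1982)

[9] He, J., Yao, X.: Drift analysis and average time complexity of evolutionary algorithms. Artificial Intelligence 127(1), 57–85 (2001)

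[10] Lissovoi, A., Oliveto, P.S., Warwicker, J.A.: When move acceptance selection hyper-heuristics outperform Metropolis and elitist evolutionary algorithms and when not. Artificial Intelligence 314, 103804 (2023)

[11] Luby, M., Sinclair, A., Zuckerman, D.: Optimal speedup of Las Vegas algorithms. Information Processing Letters 47(4), 173–180 (1993)

[12] Petrova, I., Buzdalova, A.: Reinforcement learning based dynamic selection of auxiliary objectives with preserving of the best found solution. arXiv:1704.07187 (2017)
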